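\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\He}{^{\mathsf H}}
\newcommand{\Tr}{^{\mathsf T}}
\newcommand{\Vref}{\mathbf{V}_{\mathrm{ref}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Primal Proof of Exact SDP Relaxation for Dispatchable Regions in Three-Phase Radial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An inner approximation of the dispatchable region tells an operator which renewable outputs a network can certainly absorb. For unbalanced three-phase radial networks, Fang, Chen, and Zhao obtain one from a semidefinite program (SDP) that minimizes power loss plus weighted constraint violation. Their main theorem says that its optimal solutions have rank one when the weight is small. This paper proves that theorem by comparing the objective at two feasible points. A feasible matrix of higher rank contains a component that vanishes at the slack bus, and deleting this component saves more loss than it can cost in violation. The proof needs no dual problem, optimality conditions, or analysis of null vectors on graphs, and it gives an explicit threshold for the weight. On a family of feeders solved by hand, this threshold is within a factor of seven of the best possible, and no threshold independent of the network size is valid.
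\end{abstract}

\section*{Nomenclature}
\subsection*{Constant Parameters}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$\mathrm{PE}(\mb u)$}]
\item[$\mb Y,\mb C$] Admittance matrix and its Hermitian part.
\item[$\widehat{\mb C}$] $\mb C$ without the rows and columns of the slack bus.
\item[$\sigma$] Least eigenvalue of $\widehat{\mb C}$.
\item[$\beta,\beta_0$] Weight on violations and its threshold.
\end{IEEEdescription}
\subsection*{Variables}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$\mathrm{PE}(\mb u)$}]
\item[$\mb u$] Renewable active power outputs.
\item[$\mb V,\mb W$] Voltage vector and the matrix replacing $\mb V\mb V\He$.
\end{IEEEdescription}
\subsection*{Optimization Problems, Values, Sets}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$\mathrm{PE}(\mb u)$}]
\item[$\mathrm{PE}(\mb u)$] The loss-penalized SDP.
\item[$F,\mathcal W$] Its objective and feasible set, with slacks eliminated.
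\item[$\mathcal U,\tilde{\mathcal U}$] Dispatchable region and its inner approximation.
\end{IEEEdescription}

\section{Introduction}
\IEEEPARstart{A}{s} renewable generation spreads through distribution networks, operators need to know in advance which outputs can be accepted without breaking an operating limit. These outputs form the dispatchable region \cite{Wei}. Under alternating current power flow, testing membership in it is a non-convex problem. A semidefinite program (SDP) relaxation makes the test tractable, but its solution describes physical voltages only when the relaxation is \emph{exact}, that is, when the optimal matrix has rank one.

One route to exactness uses the \emph{radial topology}. Conditions for single-phase networks are surveyed in \cite{Low}. Zhou, Chen, and Low \cite{Zhou} treated multiphase trees by introducing $\mathcal G$-invertible matrices and extending a theorem of van der Holst \cite{Holst} on null vectors of minimal support. Their conditions require certain critical buses to be non-adjacent. Fang, Chen, and Zhao \cite{Fang} instead minimize the power loss plus $\beta$ times the total constraint violation. Their main result \cite[Theorem 2]{Fang} gives exactness for small $\beta$ under a condition on the line conductances alone.\footnote{Statement numbers and comments on \cite{Fang} refer to its arXiv version of March 2025. The hypothesis that $\beta$ is sufficiently small enters its Theorem 2 through its Proposition 3; no threshold is specified there.} The proof forms the dual SDP, shows that the dual matrix is $\mathcal G$-invertible, and combines complementary slackness with a Schur complement and the minimal-support theorem. Later work applies this result \cite{Bundle} or adapts the same argument \cite{DOE}, and we know of no other proof. However, the argument needs a dual optimal solution, which Slater's condition does not supply because every feasible matrix is singular.

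A second route uses the \emph{convexity of the objective}. It is classical that the SDP relaxation of a convex quadratic program is exact, since the higher-rank part of a solution can be discarded; see \cite[Section 2.1]{Burer} and the reference there. Madani, Lavaei, and Baldick \cite{Madani} use a positive semidefinite objective, together with a penalty on residuals, to recover voltages from power flow measurements. Penalization and stability results for general quadratic programs appear in \cite{Penalized,Cifuentes}.

This paper takes the second route. The idea of discarding the higher-rank part is the classical one, and a vector vanishing at the slack bus is already extracted in \cite[Section V-D]{Zhou} and \cite{Fang}. What we add is that the loss saved by discarding this vector outweighs any violation caused. There are two contributions:
\begin{enumerate}
\item \emph{A primal proof of exactness.} We prove \cite[Theorem 2]{Fang} from one Cauchy--Schwarz estimate and the formula for line losses. The threshold for $\beta$ is explicit and holds for all renewable outputs and operating limits.
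\item \emph{Necessity of a network-dependent threshold.} On a uniform feeder with $N$ lines, both our threshold and the best possible one have order $N^{-2}$. In particular, $\mathcal G$-invertibility alone does not imply exactness.
\end{enumerate}

Section \ref{sec:model} states the problem, and Section \ref{sec:exact} contains the whole proof. Section \ref{sec:example}, on which the proof does not depend, examines the threshold. Section \ref{sec:conclusion} concludes.

\section{Dispatchable Region and Relaxation}\label{sec:model}
\subsection{Power Network Model}
The model is that of \cite{Fang}. Buses $0,1,\dots,N$ form a tree with line set $\mathcal E$, rooted at the slack bus $0$. A \emph{node} is one of the three phases of a bus. For $\mb x\in\mathbb C^{3(N+1)}$, we write $\mb x_j\in\mathbb C^3$ for its block at bus $j$ and $x_n$ for its entry at node $n$. Likewise, $[\mb X]_{jk}$ is a $3\times3$ block of a matrix $\mb X$. Norms are Euclidean for vectors and spectral for matrices.

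Line $(j,k)$ has series admittance $\mb y_{jk}=\mb y_{kj}\in\mathbb C^{3\times3}$, and the admittance matrix $\mb Y$ is defined by
\begin{equation*}
(\mb Y\mb x)_j=\sum_{k:\,k\sim j}\mb y_{jk}(\mb x_j-\mb x_k),
\end{equation*}
where $k\sim j$ means that $k$ is adjacent to $j$. The slack voltage is a given nonzero vector $\Vref$.

For a voltage vector $\mb V$ and $\mb W=\mb V\mb V\He$, the active injection, reactive injection, and squared voltage magnitude at node $n$ are
\begin{equation}\label{eq:quantities}
\mathrm{Re}\,(\mb W\mb Y\He)_{nn},\qquad \mathrm{Im}\,(\mb W\mb Y\He)_{nn},\qquad W_{nn}.
\end{equation}
At each of the $3N$ nodes outside the slack bus, they must lie in
\begin{equation}\label{eq:intervals}
[u_n+\underline p_n,\,u_n+\overline p_n],\qquad [\underline q_n,\overline q_n],\qquad [\underline v_n,\overline v_n],
\end{equation}
respectively. Here $u_n$ is the renewable output, which is zero where no generator is installed. We list the $9N$ real-linear functions \eqref{eq:quantities} as $\ell_m(\mb W)$ and their intervals \eqref{eq:intervals} as $[\underline\ell_m,\overline\ell_m]$.

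\begin{definition}
The dispatchable region $\mathcal U$ consists of the outputs $\mb u\geq\mb 0$ for which some $\mb V$ with $\mb V_0=\Vref$ satisfies $\underline\ell_m\leq\ell_m(\mb V\mb V\He)\leq\overline\ell_m$ for all $m$.
\end{definition}

\subsection{SDP Relaxation With a Loss Penalty}
Put $\mb C:=\frac12(\mb Y+\mb Y\He)$, so that $\tr(\mb C\mb W)$ is the power loss, and let
\begin{equation*}
\mathcal W:=\{\mb W\succeq0 \mid [\mb W]_{00}=\Vref\Vref\He\}.
\end{equation*}
For a weight $\beta>0$, problem (9) of \cite{Fang} reads
\begin{align*}
\mathrm{PE}(\mb u):\ \min\quad&\tr(\mb C\mb W)+\beta\sum_m(z_m^++z_m^-)\\
\text{over}\quad&\mb W\in\mathcal W,\quad z_m^+,z_m^-\geq0\\
\text{s.t.}\quad&\underline\ell_m-z_m^-\leq\ell_m(\mb W)\leq\overline\ell_m+z_m^+,\quad\forall m.
\end{align*}
Let $\tilde{\mathcal U}$ be the set of $\mb u\geq\mb 0$ for which $\mathrm{PE}(\mb u)$ has an optimal solution with all slacks zero.

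Taking the smallest admissible slacks shows that the optimal matrices of $\mathrm{PE}(\mb u)$ are the minimizers over $\mathcal W$ of
\begin{equation}\label{eq:F}
F(\mb W):=\tr(\mb C\mb W)+\beta\sum_m h_m(\ell_m(\mb W)),
\end{equation}
where $h_m(t):=(t-\overline\ell_m)_++(\underline\ell_m-t)_+$ and $t_+:=\max\{t,0\}$. Each $h_m$ is $1$-Lipschitz, as its slopes are $-1$, $0$, and $1$.

\section{Exactness of SDP Relaxation}\label{sec:exact}
We first record that the loss is nondegenerate on vectors that vanish at the slack bus. We then use such a vector to improve any feasible matrix of rank at least two.

\subsection{Preliminaries}
\begin{assumption}\label{as}
On every line, $\mb y_{jk}=\mb y_{jk}\Tr$, and the conductance $\mb g_{jk}:=\mathrm{Re}\,\mb y_{jk}$ is invertible.
\end{assumption}
This follows from Assumption 1 of \cite{Fang}, under which $\mb y_{jk}$ is symmetric and $\mb g_{jk}$ is strictly diagonally dominant. As there, no sign is imposed on the conductances.

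Let $\widehat{\mb C}$ be $\mb C$ with the rows and columns of bus $0$ deleted, and let $\sigma$ be its least eigenvalue. Thus
\begin{equation}\label{eq:sigma}
\sigma=\min\{\mb x\He\mb C\mb x \mid \mb x_0=\mb 0,\ \|\mb x\|=1\}.
\end{equation}

\begin{lemma}\label{lem}
Under Assumption \ref{as}, $\sigma\neq0$.
\end{lemma}
\begin{IEEEproof}
By symmetry, the Hermitian part of $\mb y_{jk}$ is $\mb g_{jk}$, so
\begin{equation}\label{eq:loss}
\mb x\He\mb C\mb x=\sum_{(j,k)\in\mathcal E}(\mb x_j-\mb x_k)\He\mb g_{jk}(\mb x_j-\mb x_k).
\end{equation}
When $\mb x_0=\mb 0$, the $N$ differences $\mb x_j-\mb x_k$ determine $\mb x_1,\dots,\mb x_N$, so they are an invertible change of coordinates on $\mathbb C^{3N}$. Hence $\widehat{\mb C}$ is congruent to the block diagonal matrix $\diag(\mb g_{jk})$, which is invertible.
\end{IEEEproof}

\subsection{Proof of Exact SDP Relaxation}
\begin{theorem}\label{thm}
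Under Assumption \ref{as}, the number
\begin{equation*}
\beta_0:=\frac{|\sigma|}{1+\sqrt2\,\|\mb Y\|}
\end{equation*}
is positive. If $0<\beta<\beta_0$, then for all $\mb u$ and all operating limits, every optimal matrix of $\mathrm{PE}(\mb u)$ has rank one and equals $\mb V\mb V\He$ for a voltage vector $\mb V$ with $\mb V_0=\Vref$.
\end{theorem}
\begin{IEEEproof}
Positivity is Lemma \ref{lem}. For any $\mb x\neq\mb 0$, \eqref{eq:quantities} and the Cauchy--Schwarz inequality give
\begin{align*}
\sum_m|\ell_m(\mb x\mb x\He)|&\leq\sum_n\Big(\sqrt2\,|x_n|\,|(\mb Y\mb x)_n|+|x_n|^2\Big)\\
&\leq(1+\sqrt2\,\|\mb Y\|)\,\|\mb x\|^2.
\end{align*}
Since the $h_m$ are $1$-Lipschitz and $\beta<\beta_0$, it follows that
\begin{equation}\label{eq:key}
F(\mb W\pm\mb x\mb x\He)<F(\mb W)\pm\mb x\He\mb C\mb x+|\sigma|\,\|\mb x\|^2.
\end{equation}

Let $\mb W$ be optimal. If $\sigma<0$, take $\mb x$ attaining \eqref{eq:sigma}. Then $\mb W+\mb x\mb x\He$ lies in $\mathcal W$ and is strictly better by \eqref{eq:key}. Therefore $\sigma>0$.

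Write $\mb W=\mb G\mb G\He$, where $\mb G$ has $r=\rank\mb W$ independent columns. Its first three rows $\mb G_0$ satisfy $\mb G_0\mb G_0\He=\Vref\Vref\He$, so $\mb G_0$ has rank one. If $r\geq2$, choose a unit vector $\mb c$ with $\mb G_0\mb c=\mb 0$ and put $\mb x:=\mb G\mb c$. Then $\mb x\neq\mb 0$, $\mb x_0=\mb 0$, and
\begin{equation}\label{eq:peel}
\mb W-\mb x\mb x\He=\mb G(\mb I-\mb c\mb c\He)\mb G\He\in\mathcal W.
\end{equation}
As $\mb x\He\mb C\mb x\geq\sigma\|\mb x\|^2$, this matrix is strictly better than $\mb W$ by \eqref{eq:key}, a contradiction.

So $\mb G$ is a single column, and $\mb G_0=e^{i\theta}\Vref$ for some real $\theta$. Take $\mb V:=e^{-i\theta}\mb G$.
\end{IEEEproof}

\textit{Remark:} In the physical case, where every $\mb g_{jk}$ is positive definite, an optimal solution exists. Indeed, \eqref{eq:loss} shows that $\mb x\He\mb C\mb x+\|\mb x_0\|^2\geq\gamma\|\mb x\|^2$ for some $\gamma>0$. Hence $\gamma\tr\mb W\leq F(\mb W)+\|\Vref\|^2$ on $\mathcal W$, and $F$ has compact sublevel sets there. In this case \eqref{eq:loss} also gives $\sigma>0$ on every connected graph. The tree was used only in Lemma \ref{lem}, so the theorem then holds for meshed networks too.

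\begin{corollary}
Under the hypotheses of Theorem \ref{thm}, $\tilde{\mathcal U}\subseteq\mathcal U$.
\end{corollary}
\begin{IEEEproof}
For $\mb u\in\tilde{\mathcal U}$, take an optimal solution with zero slacks. Its matrix meets every limit, and by Theorem \ref{thm} it equals $\mb V\mb V\He$ with $\mb V_0=\Vref$.
\end{IEEEproof}

\section{Analytical Example}\label{sec:example}
The threshold $\beta_0$ depends on the whole network, whereas the condition in \cite[Proposition 3]{Fang} can be checked one line at a time. This section shows that the dependence is unavoidable.

\subsection{A Uniform Feeder}
Consider the path $0,1,\dots,N$ with $\Vref=[1,e^{2\pi i/3},e^{-2\pi i/3}]\Tr$ and the same real admittance on every line:
\begin{equation*}
\mb g:=\mb I-\tfrac{\varepsilon}{3}\mb 1\mb 1\Tr,\qquad 0<\varepsilon\leq\tfrac12,\qquad\mb 1:=[1,1,1]\Tr.
\end{equation*}
Small $\varepsilon$ makes $\mb g$ as diagonally dominant as desired. We have $\mb g\Vref=\Vref$, $\mb g\mb 1=(1-\varepsilon)\mb 1$, and $\|\mb g\|=1$. Also $\mb C=\mb Y=\mb T\otimes\mb g$, where $\mb T$ is the Laplacian of the path, so $\|\mb Y\|\leq4$.

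With row and column $0$ deleted, $\mb T$ has the simple least eigenvalue $\mu=4\sin^2\frac{\pi}{4N+2}$, with positive eigenvector $b_j=\sin\frac{j\pi}{2N+1}$. Set $b_0=0$. Then
\begin{equation}\label{eq:sigmapath}
0<\sigma=(1-\varepsilon)\mu<\frac{\pi^2}{(2N+1)^2},
\end{equation}
and the minimizers in \eqref{eq:sigma} are the multiples of $\mb x^\star:=\mb b\otimes\mb 1$ of norm one.

\subsection{Impact of the Weight}
\begin{proposition}\label{prop:example}
On this feeder there are operating limits such that, for every $\beta>\sigma$, $\mathrm{PE}(\mb 0)$ has an optimal matrix of rank two and none of rank one.
\end{proposition}
\begin{IEEEproof}
Since $\sigma<\mu$, there is a real vector $\mb a$ with $a_0=1$ and $(\mb T\mb a)_j=\sigma a_j$ for all $j\geq1$. Define
\begin{equation*}
\mb V:=\mb a\otimes\Vref,\qquad\mb W^\star:=\mb V\mb V\He+\mb x^\star(\mb x^\star)\He.
\end{equation*}
The matrix $\mb W^\star$ lies in $\mathcal W$ and has rank two. Set $\underline v_n:=W^\star_{nn}$, and choose the other limits so that $\mb W^\star$ meets them.

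Let $\mb M:=\mb C-\sigma\diag(\mb 0_{3\times3},\mb I_{3N})$. Then $\mb M\mb V$ vanishes outside bus $0$. If $\mb d_0=\mb 0$, then $\mb d\He\mb M\mb d\geq0$, with equality exactly when $\mb d$ is a multiple of $\mb x^\star$.

Step \eqref{eq:peel} applies to any matrix in $\mathcal W$ of rank at least two and lowers its rank. Repeating it writes any $\mb W\in\mathcal W$ as $(\mb V+\mb d)(\mb V+\mb d)\He+\mb R$, where $\mb d_0=\mb 0$ and $\mb R$ is a sum of terms $\mb x\mb x\He$ with $\mb x_0=\mb 0$. Therefore
\begin{align}
\tr(\mb M\mb W)&=\mb V\He\mb M\mb V+\mb d\He\mb M\mb d+\tr(\mb M\mb R)\nonumber\\
&\geq\mb V\He\mb M\mb V=\tr(\mb M\mb W^\star).\label{eq:M}
\end{align}
Next, $\beta t_+\geq\sigma t$, with equality only at $t=0$. Summing over nodes outside bus $0$ and using \eqref{eq:M},
\begin{align*}
F(\mb W)&\geq\tr(\mb C\mb W)+\sigma\sum_n(\underline v_n-W_{nn})\\
&=\tr(\mb M\mb W)+\sigma\sum_nW^\star_{nn}\\
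&\geq\tr(\mb C\mb W^\star)=F(\mb W^\star).
\end{align*}
Thus $\mb W^\star$ is optimal.

A rank-one optimum would have $\mb R=\mb 0$ and equality throughout, so $\mb d=\zeta\mb x^\star$ for some $\zeta\in\mathbb C$, and $W_{nn}=W^\star_{nn}$. Some $j\geq1$ has $a_j\neq0$, since otherwise $(\mb T\mb a)_1=-1\neq\sigma a_1$. At that bus, $|a_j\omega+\zeta b_j|^2=a_j^2+b_j^2$ for each cube root of unity $\omega$, that is,
\begin{equation*}
2a_j\,\mathrm{Re}(\overline\zeta\omega)=(1-|\zeta|^2)\,b_j.
\end{equation*}
Summing over $\omega$ gives $|\zeta|=1$. Then $\mathrm{Re}(\overline\zeta\omega)=0$ for all three $\omega$, which is impossible.
\end{IEEEproof}

For this feeder, the largest threshold valid for all limits therefore lies between $\beta_0\geq\sigma/(1+4\sqrt2)>\sigma/7$ and $\sigma$. Both bounds have order $N^{-2}$.

\subsection{Comparison With the Dual Method}
Following \cite{Zhou}, call $\mb B\succeq0$ \emph{$\mathcal G$-invertible} if, for $j\neq k$, the block $[\mb B]_{jk}$ is invertible when $j\sim k$ and zero otherwise. The argument of \cite{Zhou,Fang} establishes the conditional statement below. For completeness we include a condensed form of that argument.

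\begin{proposition}\label{prop:dual}
If $\mb W\in\mathcal W$ and $\tr(\mb B\mb W)=0$ for a $\mathcal G$-invertible $\mb B$, then $\rank\mb W=1$.
\end{proposition}
\begin{IEEEproof}
Otherwise take $\mb x$ as in \eqref{eq:peel}. Then $0\leq\mb x\He\mb B\mb x\leq\tr(\mb B\mb W)=0$, so $\mb B\mb x=\mb 0$. Some bus $k$ with parent $j$ has $\mb x_j=\mb 0\neq\mb x_k$. Let $\mb w$ equal $\mb x$ on the subtree rooted at $k$ and vanish elsewhere. On that subtree $\mb B\mb w$ agrees with $\mb B\mb x$, so $\mb w\He\mb B\mb w=0$ and hence $\mb B\mb w=\mb 0$. But $(\mb B\mb w)_j=[\mb B]_{jk}\mb x_k\neq\mb 0$.
\end{IEEEproof}

On the feeder above, every dual feasible matrix has line blocks $[\mb B]_{jk}=-\frac12(\mb D_j\mb g+\mb g\mb D_k\He)$, with $\mb D_j$ diagonal and $\|\mb D_j-\mb I\|\leq\sqrt2\beta$ \cite[Eq.~(12)]{Fang}. Thus $\|[\mb B]_{jk}+\mb g\|\leq\sqrt2\beta$, and $\mb B$ is $\mathcal G$-invertible whenever $\sqrt2\beta<1-\varepsilon$. This covers, for every $N$, the value $\beta=0.2$ suggested in \cite{Fang}.

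Nevertheless, by \eqref{eq:sigmapath} and Proposition \ref{prop:example}, exactness fails at $\beta=0.2$ for every $N\geq4$. By Proposition \ref{prop:dual}, no dual feasible matrix is then complementary to $\mb W^\star$. So the existence of a dual optimum with zero gap, which is implicit in \cite{Fang} and assumed explicitly in \cite{DOE}, can fail. Theorem \ref{thm} does not need it.

The example uses lower voltage limits above the nominal voltage. It restricts what can be proved from the line data, and it does not contradict the experiments in \cite{Fang}.

\section{Conclusion}\label{sec:conclusion}
We proved that the loss-penalized SDP of \cite{Fang} is exact for small weights by deleting a component that vanishes at the slack bus. The proof yields the inner approximation of the dispatchable region under an explicit threshold, and that threshold has the correct order on uniform feeders.

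Because $\beta_0$ guards against all operating limits at once, it can be far below the weights that work in a given case. Finding larger thresholds that make use of the actual loads and voltage limits is left for future work.

\end{document}
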